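# Regressor Designs Without Smoothing Bias for Density-Weighted Index Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The instrumental variables form of the density-weighted average derivative estimates index coefficients up to scale, so smoothing does harm only when it changes the direction of the estimate. This paper asks for which regressor distributions it never does. With a normal kernel and two or more non-collinear regressors, the fixed-bandwidth limit has the right direction, for all index models and all bandwidths, if and only if the regressors are spherically symmetric or jointly normal. No moments or densities are assumed. One bandwidth settles the matter when the regressors are elliptical or split into independent groups, but not in general. For smooth densities and second-order kernels, the normal is the only design whose leading directional bias vanishes for all index models in all units of measurement. Finally, with standard normal regressors, a normal kernel, homoskedastic errors and a smooth monotone link, some fixed bandwidth is more precise to first order than every bandwidth sequence tending to zero.

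**Keywords:** smoothing bias; index models; density-weighting; optimal bandwidth; characterization of normality.

**JEL classification codes:** C13; C14; C21.

## 1. Introduction

Index models are attractive because their coefficients can be estimated without specifying the link between the index and the response. The cost is usually a bandwidth. In the estimators of Powell, Stock and Stoker (1989), a kernel estimate of the regressor density supplies the instruments, and the bandwidth is sent to zero to remove the bias from smoothing.

Powell and Stoker (1996) determine how fast it should go to zero. Their formula has a bias constant in its denominator, and in treating ratios of density-weighted averages they observe that this constant can vanish. If the link is linear, the instrumental variables estimator has no smoothing bias under any distribution of the regressors, and the bandwidth need not shrink.

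That observation has a counterpart which seems not to have been examined. Which distributions of the regressors remove the bias under any link? A condition on the regressors is the more useful kind, since it leaves the link unrestricted and involves only observed variables. Index coefficients are identified up to scale, so the bias at issue is a change of direction. We call a design *neutral* at a given bandwidth if there is no such change in any index model.

In this paper we answer the question for the normal kernel. The designs that are neutral at all bandwidths are exactly the spherical distributions and the normal distributions, the latter with arbitrary covariance matrix. For every other design, the neutral bandwidths are bounded and can accumulate only at zero. They are absent altogether if that design is elliptical, or has two independent groups of regressors. An example in the plane shows that isolated neutral bandwidths do occur.

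The question also bears on calibration of the bandwidth. Among smooth densities, and for any second-order kernel, only the normal makes the directional bias constant vanish for all links in all units of measurement. The customary reference design is therefore the degenerate one. In the standard normal design with a normal kernel and homoskedastic errors, we show that the optimal bandwidth for the direction stays away from zero under every smooth monotone link.

The closest earlier work is of two kinds. Brillinger (1982), Ruud (1983) and Li and Duan (1989) show that least squares and related estimators recover the direction when the regressors have linear conditional means, and Eaton (1986) shows that this property, for all directions, characterizes elliptical laws. Least squares is the infinite-bandwidth limit of our estimator, and our converse concerns finite bandwidths, where the answer is different. Stoker (1993, 1996) studies fixed-bandwidth limits and finds proportional attenuation under normality. The sufficiency half of our result is in this tradition, and the contribution here is necessity. Other analyses of density-weighted average derivatives, including Härdle and Tsybakov (1993), Nishiyama and Robinson (2000), Cattaneo, Crump and Jansson (2010) and Cattaneo, Farrell, Jansson and Masini (2024), use vanishing bandwidths and take the bias constant as given.

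There is also a connection with analysis. When the denominator of the ratio is a scalar matrix, neutrality says that a density and its smoothed version share level surfaces. Symmetry under conditions of that kind is studied by Alessandrini (1990) for heat flow in bounded domains, and by Gómez-Serrano, Park, Shi and Yao (2021) for the singular kernels of fluid mechanics. A general matrix denominator destroys this interpretation, and it is what admits the normal family.

Section 2 defines neutrality and gives the two examples. Section 3 derives an exact formula for the bias, and its leading term. Section 4 proves the characterization. Section 5 turns to bandwidth choice, and Section 6 concludes.

## 2. Neutral Designs and Examples

The data $(y_i,x_i)$, $i=1,\dots,N$, are i.i.d., with $x_i\in\mathbf R^k$ and $E[y_i|x_i]=g(x_i)$. The law $P$ of $x_i$ is the *design*. Throughout we maintain

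**Assumption 1.** *$k\ge2$, and $P$ is not concentrated on a hyperplane.*

Let $K_h(x)=h^{-k}\mathcal K(x/h)$. Except in Sections 3.2 and 5.1, $\mathcal K$ is the $\mathcal N(0,I)$ density. The estimator is the ratio

$$\hat d(h)=\Big[\sum_{i<j}\nabla K_h(x_i-x_j)(x_i-x_j)^\top\Big]^{-1}\sum_{i<j}\nabla K_h(x_i-x_j)(y_i-y_j). \tag{2.1}$$

Let $\tilde x$ be an independent copy of $x$, and write $\Delta\phi=\phi(x)-\phi(\tilde x)$. Put

$$u=K_h*P,\qquad M=-E[\nabla K_h(\Delta x)\Delta x^\top]=h^{-2}E[K_h(\Delta x)\Delta x\Delta x^\top].$$

The matrix $M$ is finite and positive definite. If $E|y|<\infty$ and $h$ is fixed, $\hat d(h)$ converges to

$$d(h)=-M^{-1}E[\nabla K_h(\Delta x)\Delta g]=-2M^{-1}E[\nabla u(x)g(x)]. \tag{2.2}$$

Let $E_h$ denote expectation after the law of $(x,\tilde x)$ is reweighted in proportion to $K_h(\Delta x)$. Then $d(h)$ is the least squares coefficient of $\Delta g$ on $\Delta x$ under $E_h$. The marginal law of $x$ under $E_h$ is $\pi=uP/E[u(x)]$.

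An index model has $g(x)=G(\beta^\top x)$ with $\beta\ne0$. We say that $P$ is **neutral at $h$** if $d(h)$ is a multiple of $\beta$ for every $\beta$ and every bounded smooth $G$.

Neutrality can be expressed without reference to links. Let $\mu$ be a finite vector-valued measure, and suppose that $\int G(\beta^\top x)\,d\mu$ is always a multiple of $\beta$. Taking sines and cosines shows that the Fourier transform $\hat\mu(\xi)$ is a multiple of $\xi$ for $\xi\neq0$. Equivalently, $\partial_i\mu_j=\partial_j\mu_i$ in the sense of distributions, and we call such a $\mu$ *curl-free*.

Conversely, let $\mu$ be curl-free and $v\perp\beta$. The image of $v^\top\mu$ under $x\mapsto\beta^\top x$ has zero Fourier transform, so $v^\top\int G(\beta^\top x)\,d\mu=0$ for every integrable link. Applied to (2.2), this gives

**Lemma 2.1.** *$P$ is neutral at $h$ if and only if $(M^{-1}\nabla u)P$ is curl-free. In that case $d(h)$ is a multiple of $\beta$ for every integrable link.*

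In a neutral design, (2.1) therefore estimates the direction at rate $\sqrt N$ with $h$ fixed, provided $Ey^2<\infty$ and $d(h)\ne0$.

**Example 2.1** (Spherical Designs). Suppose $P$ is invariant under all orthogonal transformations about some point. Then $u$ is radial and $M$ is scalar. Reflections that fix $\beta$ leave $d(h)$ unchanged, so $P$ is neutral at every $h$.

**Example 2.2** (Normal Designs). Let $f$ be the $\mathcal N(\mu,\Sigma)$ density. Both $u$ and $uf$ are proportional to normal densities centered at $\mu$, so $f\nabla u=C\nabla(uf)$ for a constant matrix $C$. Integration by parts in (2.2) shows that $d(h)$ is a constant matrix times $E_h[\nabla g(x)]$. Linear $g$ identifies that matrix as $I$. Hence $d(h)=E_h[G'(\beta^\top x)]\beta$, and $P$ is neutral at every $h$.

## 3. The Structure of Smoothing Bias

### 3.1. An Exact Formula

Suppose that $P$ has a positive $C^1$ density $f$, whose score $\ell=\nabla\log f$ satisfies $E_h|\Delta\ell|^2<\infty$. Let $\phi$ be $C^1$ with bounded gradient. In the manner of Stein (1981), apply $\nabla_x-\nabla_{\tilde x}$ to $\Delta\phi\,K_h(\Delta x)f(x)f(\tilde x)$ and integrate. The function and its derivative are integrable, so

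$$E_h[\nabla\phi(x)]=h^{-2}E_h[\Delta x\,\Delta\phi]-\tfrac12E_h[\Delta\ell\,\Delta\phi]. \tag{3.1}$$

Define the residual $r(x)=g(x)-d(h)^\top x$, so that $E_h[\Delta x\,\Delta r]=0$. Define the score residual $\eta(x)=\ell(x)-Lx$ in the same way, with the matrix $L$ chosen so that $E_h[\Delta\eta\,\Delta x^\top]=0$. Taking $\phi=r$ in (3.1) gives

$$d(h)-E_h[\nabla g(x)]=\tfrac12E_h[\Delta\eta\,\Delta r]=\tfrac12E_h[\Delta\eta\,\Delta g]. \tag{3.2}$$

In an index model $E_h[\nabla g]$ is a multiple of $\beta$. The directional bias thus comes entirely from a covariance between the nonlinear part of the score and the nonlinear part of the regression. The linear-model case of Powell and Stoker is $\Delta r=0$, and Example 2.2 is $\Delta\eta=0$. Newey, Hsieh and Robins (2004) obtain a different product form for the bias by using twicing kernels.

Formula (3.2) also yields a bound with no remainder term. Suppose $f$ is $C^2$, with $aI\le-\nabla^2\log f\le bI$ and $2+ah^2>0$. Given the midpoint $m=(x+\tilde x)/2$, the variable $z=\Delta x/2$ has an even density proportional to $f(m+z)f(m-z)e^{-2|z|^2/h^2}$. The Hessian of minus its logarithm is at least $(2a+4/h^2)I$.

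By the inequality of Brascamp and Lieb (1976), the variance of a function under this density is at most its mean squared gradient divided by $2a+4/h^2$. Since $\Delta\phi$ is odd in $z$,

$$E_h(\Delta\phi)^2\le\frac{2h^2}{2+ah^2}E_h|\nabla\phi(x)|^2 .$$

Apply this to $\phi=v^\top(\ell+\frac{a+b}2x)$ with $|v|=1$, and to $\phi=g-x^\top E_h[\nabla g]$. The least squares residuals $v^\top\Delta\eta$ and $\Delta r$ have second moments no larger than these two. The Cauchy–Schwarz inequality then gives

**Proposition 3.1.** *Let $f$ be positive and $C^1$ with $E_h|\Delta\ell|^2<\infty$, and let $g$ be $C^1$ with bounded gradient. Then (3.2) holds, in any dimension including one. If also $f$ is $C^2$, $aI\le-\nabla^2\log f\le bI$ and $2+ah^2>0$, then*

$$\big|d(h)-E_h[\nabla g]\big|\le\frac{(b-a)h^2}{2(2+ah^2)}\Big(E_h\big|\nabla g-E_h[\nabla g]\big|^2\Big)^{1/2}.$$

The constant does not depend on the number of regressors.

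### 3.2. The Leading Term

For small bandwidths we can allow other kernels, and densities with bounded support.

**Assumption 2.** *$P$ has a $C^k$ density $f$ on $\mathbf R^k$ that tends to zero at infinity, and $f$ and its first two derivatives are square integrable. The kernel is even and $C^1$, with $\int\mathcal K=1$, $\int vv^\top\mathcal K(v)\,dv=H$ and $\int(1+|v|^3)(|\mathcal K|+|\nabla\mathcal K|)<\infty$. Links have bounded continuous derivatives of orders one to three.*

The numerator $-E[\nabla K_h(\Delta x)\Delta g]$ in (2.2) equals $-\int\nabla K_h(z)\Lambda(z)\,dz$, where

$$\Lambda(z)=\int\big[g(m+\tfrac z2)-g(m-\tfrac z2)\big]f(m+\tfrac z2)f(m-\tfrac z2)\,dm .$$

Put $R=f\nabla^2f-\nabla f\nabla f^\top$. The product of densities is $f^2+\frac14z^\top Rz+o(|z|^2)$ in $L^1(dm)$. Therefore

$$\Lambda(z)=\int\Big[f^2z^\top\nabla g+\tfrac1{24}f^2(z^\top\nabla)^3g+\tfrac14(z^\top Rz)\,z^\top\nabla g\Big]dm+o(|z|^3),$$

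and the remainder is bounded by a constant times $|z|^3$ for all $z$. Integrate the polynomial part by parts, and use dominated convergence on the remainder. The numerator becomes

$$\int f^2\nabla g+h^2\int\Big[\tfrac18f^2\nabla\operatorname{tr}(H\nabla^2g)+\tfrac14\operatorname{tr}(RH)\nabla g+\tfrac12RH\nabla g\Big]+o(h^2). \tag{3.3}$$

In particular $M\to\theta I$, where $\theta=\int f^2$. Define

$$\rho=f^2/\theta,\qquad B=-\theta^{-1}\!\int R=2\theta^{-1}\!\int\nabla f\nabla f^\top,\qquad T=\theta^{-1}R+\rho B .$$

Then $\int T=0$. Also $T=\rho\,(\nabla^2\log f+B)$ where $f>0$, and $T=0$ elsewhere.

In an index model, apply (3.3) to $g-d_0^\top x$, where $d_0=\int\rho\nabla g$. The first integral vanishes, and the first two terms in brackets are multiples of $\beta$. Writing $\Pi$ for the projection orthogonal to $\beta$, we obtain

**Proposition 3.2.** *Under Assumption 2, in any index model,*

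$$\Pi d(h)=h^2S+o(h^2),\qquad S=\tfrac12\,\Pi\Big[\int G'(\beta^\top x)T(x)\,dx\Big]H\beta . \tag{3.4}$$

The matrix in brackets is the covariance, under $\rho$, of the slope of the link with the Hessian of the log density. The vector $S$ is the directional part of the bias constant in the Powell–Stoker bandwidth for a ratio.

## 4. Characterization of Neutral Designs

We return to the normal kernel, with only Assumption 1 in force.

### 4.1. Elliptical Designs at One Bandwidth

An elliptical law is the image of a spherical law under an invertible affine map. Suppose that $P$ is elliptical, not spherical, and neutral at some $h$. We show in five steps that $P$ is normal.

Translations and rotations preserve neutrality. We may therefore assume that $(x_j/\sqrt{\sigma_j})_{j\le k}$ is spherical about the origin, with $\sigma_1\ne\sigma_2$. Invariance under sign changes gives $M^{-1}=\operatorname{diag}(a_j)$ with $a_j>0$. The function $u$ is entire and even in each coordinate, so

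$$u(x)=U(s),\qquad s_j=x_j^2/(2\sigma_j),$$

with $U$ entire on $\mathbf C^k$. Subscripts on $u$, $U$ and $V$ denote partial derivatives.

*Step 1: an equation from ellipticity.* Rotation invariance gives $\sigma_2x_1\partial_2P=\sigma_1x_2\partial_1P$. Convolution with $K_h$ turns multiplication by $x_j$ into the operator $x_j+h^2\partial_j$. Hence

$$\sigma_2(x_1u_2+h^2u_{12})=\sigma_1(x_2u_1+h^2u_{12}),$$

which is

$$\varepsilon U_{12}=U_1-U_2,\qquad\varepsilon=h^2(\sigma_1^{-1}-\sigma_2^{-1})\ne0. \tag{4.1}$$

*Step 2: an equation from neutrality.* Away from the origin, write $P=F(q)$ with $q=\sum_js_j$. Here $F$ is the density generator, understood as a measure on $(0,\infty)$ if $P$ has no density, and $F'$ is its distributional derivative. Assumption 1 gives $F\neq0$, and finite mass then gives $F'\ne0$.

On the open positive orthant, Lemma 2.1 gives

$$a_2(U_{12}F+U_2F')=a_1(U_{12}F+U_1F').$$

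Eliminating $U_{12}$ by (4.1) leaves

$$U_1F_1=U_2F_2,\qquad F_j:=cF-a_jF',\qquad c=(a_2-a_1)/\varepsilon. \tag{4.2}$$

Write $s=q\omega$ with $\omega$ in the unit simplex. By continuity in $\omega$, (4.2) is an identity between distributions in $q$ for each $\omega$, including boundary points.

The $F_j$ are not both zero. Indeed $F_1-F_2=(a_2-a_1)F'$, and if $a_1=a_2$ then $F_1=-a_1F'$. Choose $q_0>0$ in the support of one of them.

If the vectors $(U_1,U_2)(q_0\omega)$ were linearly independent for two values of $\omega$, then (4.2) would force $F_1=F_2=0$ near $q_0$. So there is a real pair $(b_1,b_2)\ne0$ such that

$$V=b_1U_1+b_2U_2$$

vanishes at every point $q_0\omega$.

*Step 3: reflection.* From now on set $s_3=\dots=s_k=0$. Then $V(s_1,s_2)$ is entire, solves (4.1), and vanishes on the whole line $s_1+s_2=q_0$. In particular $V_1=V_2$ on that line.

The function $-V(q_0-s_2,q_0-s_1)$ also solves (4.1), and has the same value and gradient as $V$ on the line. The line is not characteristic for (4.1), so these data determine all higher derivatives there. By analyticity,

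$$V(s_1,s_2)=-V(q_0-s_2,\;q_0-s_1). \tag{4.3}$$

*Step 4: growth.* For complex $x$ we have $|u(x)|\le K_h(0)\exp(|\operatorname{Im}x|^2/2h^2)$, and $(\operatorname{Im}x_j)^2=\sigma_j(|s_j|-\operatorname{Re}s_j)$. Thus, for some constants $C$ and $\gamma$,

$$|U(s)|\le C\exp\Big(\gamma\sum_j(|s_j|-\operatorname{Re}s_j)\Big).$$

The exponent is Lipschitz in $s$, so Cauchy's estimate on unit discs gives a bound of the same form for $V$.

Fix $s_2$ and put $\psi(z)=V(z,s_2)$. The direct bound on $\psi$ has exponent $\gamma(|z|-\operatorname{Re}z)$. The bound obtained through (4.3) has exponent $\gamma(|z|+\operatorname{Re}z)$. With a new constant,

$$|\psi(z)|\le C\exp\big(\gamma(|z|-|\operatorname{Re}z|)\big). \tag{4.4}$$

We now argue as in Hardy (1933). For small $\alpha>0$, let $\kappa=\gamma\tan(\alpha/2)$. By (4.4), $|e^{\mathrm i\kappa z}\psi(z)|\le C$ in the part of the upper half-plane within angle $\alpha$ of the real axis. The remaining sector has opening less than $\pi$, and the function has exponential type. The Phragmén–Lindelöf principle extends the bound to that sector.

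Letting $\alpha\to0$ gives $|\psi|\le C$ in the upper half-plane, and the lower half-plane is treated in the same way. So $\psi$ is constant, that is, $V_1\equiv0$. Equation (4.1) then gives $V_2\equiv0$, and so $V\equiv0$.

*Step 5: identification of $P$.* On the $(s_1,s_2)$ plane we now have $U=\varphi(p_1s_1+p_2s_2)$, with $(p_1,p_2)=(b_2,-b_1)$. On each positive half-axis $U$ is positive and tends to zero. Hence $p_1p_2\ne0$ and $\varphi$ is not affine.

Equation (4.1) reads $\varepsilon p_1p_2\varphi''=(p_1-p_2)\varphi'$. So $p_1\ne p_2$, and $\varphi$ is an exponential plus a constant. The constant is zero by decay.

Substitution in (4.2) gives

$$c(p_1-p_2)F=(p_1a_1-p_2a_2)F'.$$

The two coefficients are not both zero, because $c=0$ means $a_1=a_2$. As $F\ne0$, it is an exponential function, which must be decreasing.

Thus $P$ is a mixture of a centered normal law and possibly an atom at the origin. An atom would make $u$, on the first axis, a sum of two normal curves with different variances. We have just seen that it is a single one, so there is no atom. This proves

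**Proposition 4.1.** *With the normal kernel, an elliptical design satisfying Assumption 1 that is neutral at one bandwidth is spherical or normal.*

### 4.2. Arbitrary Designs

Now let $P$ be arbitrary, and suppose its neutral bandwidths accumulate in $(0,\infty]$. For fixed $\xi$, the vector $M^{-1}E[\nabla u(x)e^{\mathrm i\xi^\top x}]$ is real analytic in $h>0$. If the accumulation point is finite, the component of this vector orthogonal to $\xi$ vanishes for all $h$. In either case $P$ is neutral along a sequence $h_n\to\infty$.

The field $-\nabla u$ is a positive multiple of

$$v_h(x)=\int(x-\tilde x)\,e^{-|x-\tilde x|^2/2h^2}\,dP(\tilde x).$$

The integrand of its Jacobian is bounded uniformly in $h$, $x$ and $\tilde x$. By dominated convergence the Jacobian tends to $I$, locally uniformly, as $h\to\infty$. Hence $v_h(x)=v_h(0)+x+o(1)$, with no moment condition.

Write $M_n$ for $M$ at $h_n$, and divide $M_n^{-1}v_{h_n}$ by $\|M_n^{-1}\|+|M_n^{-1}v_{h_n}(0)|$. Along a subsequence the result converges locally uniformly to an affine field

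$$w(x)=Ax+c,$$

where $A$ is symmetric positive semidefinite and $(A,c)\ne0$. Passing to the limit in Lemma 2.1 shows that $wP$ is curl-free.

Use principal axes, so that $w_j=A_jx_j+c_j$. The equation $\partial_i(w_jP)=\partial_j(w_iP)$ says that $P$ is invariant under the flow

$$\dot x_i=w_j,\qquad\dot x_j=-w_i, \tag{4.5}$$

with the other coordinates fixed.

Suppose $A_i=0$ for some $i$. Then (4.5) moves $x_j$ at the constant speed $-c_i$, which is incompatible with an invariant probability unless $c_i=0$. In that case (4.5) moves $x_i$ at speed $w_j$, which is constant along each path. So $w_j=0$ almost surely, for every $j\ne i$. Assumption 1 now gives $w\equiv0$, a contradiction.

Therefore $A$ is positive definite. In the variables $A^{1/2}(x+A^{-1}c)$, the flows (4.5) are the rotations of the coordinate planes, and these generate all rotations. So $P$ is elliptical. Together with Proposition 4.1 and the two examples, this gives the main result.

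**Proposition 4.2.** *With the normal kernel and under Assumption 1, the following are equivalent.*

1. *$P$ is spherical or normal.*
2. *$P$ is neutral at every bandwidth.*
3. *$P$ is neutral on a set of bandwidths with an accumulation point in $(0,\infty]$.*
4. *$P$ is elliptical and is neutral at one bandwidth.*

For designs with finite variance, Eaton's theorem says that ellipticity is equivalent to neutrality of least squares. Condition 4 then involves just two bandwidths, one finite and one infinite.

As an illustration, take multivariate $t$ regressors with finite variance and a covariance matrix that is not scalar. Least squares has the right direction for every link. The semiparametric estimator has the wrong direction, for some index model, at every fixed bandwidth.

The normal family appears because (2.1) is a ratio. Suppose the numerator $Md(h)$ by itself always had the right direction. The links $\sin(\epsilon z)/\epsilon$, with $\epsilon\to0$, would make every $\beta$ an eigenvector of $M$. In a normal design $M$ is proportional to $(\frac12\Sigma^{-1}+h^{-2}I)^{-1}$, so $\Sigma$ would be scalar.

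### 4.3. Independent Groups of Regressors

Let $x=(x_{(1)},x_{(2)})$ consist of two nonempty independent subvectors, and suppose $P$ is neutral at $h$. We show that both subvectors are normal.

Under $E_h$ the pairs $(x_{(j)},\tilde x_{(j)})$, $j=1,2$, are independent, and each is exchangeable. In particular $M$ is block diagonal.

Let $\chi_j$ be the characteristic function of $x_{(j)}$ under $E_h$. Let $d_j(\xi_j)$ be the coefficient (2.2) computed within group $j$ for the response $\exp(\mathrm i\xi_j^\top x_{(j)})$. For the response $\exp(\mathrm i\xi^\top x)$, neutrality gives

$$\big(d_1(\xi_1)\chi_2(\xi_2),\ \chi_1(\xi_1)d_2(\xi_2)\big)=\lambda(\xi)\,(\xi_1,\xi_2)$$

for some scalar $\lambda(\xi)$.

Let $\xi_2\to0$. Dominated convergence in the first form of (2.2) gives $d_2(\xi_2)=\mathrm i\xi_2+o(|\xi_2|)$. So $\lambda(\xi)\to\mathrm i\chi_1(\xi_1)$, and

$$d_1(\xi_1)=\mathrm i\xi_1\chi_1(\xi_1).$$

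Work now within the first group and drop the subscript. By uniqueness of Fourier transforms,

$$\nabla\pi=2M^{-1}(\nabla u)P=C(\nabla\log u)\,\pi \tag{4.6}$$

for a constant matrix $C$. The first equality says that $d(h)=E_h[\nabla g]$ for every smooth $g$ with compact support.

The coefficient of $\pi$ in (4.6) is smooth, so $\pi$ has a smooth density. That density solves a linear differential equation along every line, and hence never vanishes. Therefore $f\propto\pi/u$ is smooth and positive, with score

$$\ell=(C-I)\nabla\log u .$$

Since $\nabla\log u=-h^{-2}E_h[\Delta x\,|\,x]$, the score lies in $L^2(\pi)$.

Formula (3.2) now applies, and gives $E_h[\Delta\eta\,\Delta g]=0$ for all smooth $g$ with compact support. By density the same holds for all $g\in L^2(\pi)$. Taking the components of $\ell$ gives $E_h|\Delta\eta|^2=0$. So the score is affine and the group is normal. The second group is handled in the same way.

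**Proposition 4.3.** *With the normal kernel and under Assumption 1, a design consisting of two independent groups of regressors is neutral at a given bandwidth if and only if it is normal.*

### 4.4. An Isolated Neutral Bandwidth

Without some structure, one bandwidth is not enough. We show this by bifurcation from an annulus, an idea taken from the construction of stationary vortex patches by Gómez-Serrano (2019).

Take $k=2$ and, after rescaling, $h=1$. Let $P$ be uniform on the region given in polar coordinates by

$$\Omega=\{r_1+\varphi_1(\vartheta)<r<r_2+\varphi_2(\vartheta)\},\qquad r_1=\lambda,\quad r_2=2\lambda .$$

Here $\varphi=(\varphi_1,\varphi_2)$ is a small element of $X_m$, the space of pairs of continuous, even, mean-zero functions of period $2\pi/m$. For $m\ge3$ this symmetry makes $M$ scalar.

Normalize $u$ as $e^{-|\cdot|^2/2}*1_\Omega$. Suppose both boundary curves are smooth and $u$ is constant on each. Then $1_\Omega\nabla u$ is the gradient of the continuous function that equals $u$ on $\Omega$ and is locally constant elsewhere. So $P$ is neutral.

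For the annulus $\varphi=0$, let $\alpha_i(\lambda)$ be the radial derivative of $u$ at $r_i$. Both are analytic in $\lambda$. We have $\alpha_2<0$, since all the mass lies on one side of a tangent to the outer circle.

For small $\lambda$, $u$ is strictly concave on the disc of radius $2\lambda$, so $\alpha_1<0$. As $\lambda\to\infty$, $\alpha_1$ tends to the positive value for a half-plane. Let $\lambda_0$ be the largest zero of $\alpha_1$.

For $\lambda>\lambda_0$ and small $\varphi$, the implicit function theorem gives a unique nearby level curve $r=r_i+\psi_i(\vartheta)$ of $u$ with $\psi_i$ of mean zero. Write $\psi=\mathcal T(\lambda,\varphi)$. This map is $C^1$ on $X_m$ near zero, with $\mathcal T(\lambda,0)=0$. It is compact, because $\psi$ is smooth with locally uniform bounds on its derivatives. Its fixed points give neutral designs.

On the mode $\cos n\vartheta$, the operator $I-D_\varphi\mathcal T(\lambda,0)$ acts as $\operatorname{diag}(\alpha_1,\alpha_2)^{-1}L_n$, where

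$$L_n=\begin{pmatrix}\alpha_1-\mu_{11}&\mu_{12}\\-\mu_{21}&\alpha_2+\mu_{22}\end{pmatrix},\qquad\mu_{ij}=2\pi r_j\,e^{-(r_i^2+r_j^2)/2}I_n(r_ir_j),$$

and $I_n$ is the modified Bessel function. The $\mu_{ij}$ are positive and tend to zero as $n\to\infty$, locally uniformly in $\lambda$.

Fix $\lambda_1>\lambda_0$. For large $n$, the analytic function $\det L_n$ is positive at $\lambda_0$ and negative at $\lambda_1$. Fix one such $n\ge3$, and a point $\lambda^*\in(\lambda_0,\lambda_1)$ at which its sign changes.

All determinants of sufficiently high order are nonzero on a common neighborhood of $\lambda^*$. So there is a largest $m\ge3$ for which $\det L_m$ changes sign at $\lambda^*$. For $\lambda\ne\lambda^*$ nearby, the Leray–Schauder index of the fixed point $0$ in $X_m$ is

$$\prod_{j\ge1}\operatorname{sign}\frac{\det L_{jm}}{\alpha_1\alpha_2},$$

and exactly one factor changes sign at $\lambda^*$.

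By homotopy invariance of the degree, a change of index implies that nonzero fixed points accumulate at $(\lambda^*,0)$ (Krasnosel'skii 1964). The corresponding regions have centroid zero and are not rotation invariant. We conclude

**Proposition 4.4.** *For $k=2$, the normal kernel and any $h>0$, there is a uniform design on a smooth bounded region that is neutral at $h$ and is neither spherical nor normal.*

## 5. The Optimal Bandwidth for Index Coefficients

### 5.1. Designs Where the Bias Constant Vanishes

With a second-order kernel, the Powell–Stoker bandwidth is of order $N^{-2/(k+6)}$. To apply their formula to the direction one needs $S\ne0$ in (3.4). We now determine when this fails regardless of the units of the regressors.

Take a kernel whose second-moment matrix is a positive multiple of $I$. Measuring regressor $j$ in units $c_j$ is equivalent to using bandwidth $c_jh$ in coordinate $j$, which makes $H$ proportional to $\operatorname{diag}(c_j^2)$. Since $S$ is linear in $H$, the diagonal matrices for which $S=0$ in every index model form a linear subspace $\mathcal L$.

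If $f$ is normal, then $T=0$ and $\mathcal L$ contains every diagonal matrix. Conversely, suppose that $\mathcal L$ contains every diagonal matrix. Take $H=\mathbf e_l\mathbf e_l^\top$, with $\mathbf e_l$ a coordinate vector, and use trigonometric links. Then $\hat T(\xi)\mathbf e_l$ is a multiple of $\xi$ when $\xi_l\ne0$, and by continuity for all $\xi\neq0$. So each column of $T$ is curl-free.

On $\{f>0\}$ put $W=\log f+\frac12x^\top Bx$, so that $T=\rho\nabla^2W$. The curl condition becomes

$$\partial_i\rho\;\partial_j\partial_lW=\partial_j\rho\;\partial_i\partial_lW .$$

Thus $\nabla W$ is constant on every connected regular level surface of $f$.

Let $c>0$ be a regular value of $f$, and let $\Gamma$ be a component of $\{f=c\}$. It is a compact hypersurface, and it has a neighborhood foliated by connected level surfaces. In that neighborhood $\nabla W=\Psi(f)$ for a $C^1$ curve $\Psi$. Hence

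$$\nabla^2W=\Psi'(c)\,\nabla f^\top\quad\text{on }\Gamma .$$

Symmetry of the Hessian makes the fixed vector $\Psi'(c)$ a multiple of every normal to $\Gamma$. A compact hypersurface has normals that are not parallel, so $\Psi'(c)=0$.

Regular values are dense by Sard's theorem, and $f$ is an open map where $\nabla f\ne0$. By continuity, $\nabla^2\log f=-B$ at every point of $\{f>0\}$ in the closure of $\{\nabla f\ne0\}$. At the remaining points of $\{f>0\}$, $f$ is locally constant and $\nabla^2\log f=0$.

A continuous function with at most two values is constant on connected sets. So $\log f$ is a polynomial of degree at most two on each component of $\{f>0\}$. Then $f$ cannot tend to zero at a finite boundary point, the component is all of $\mathbf R^k$, and $f$ is normal.

Finally, since $\int T=0$, adding a linear function to a link leaves $S$ unchanged. Any link with $S\ne0$ can thus be made strictly increasing. We have established

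**Proposition 5.1.** *Under Assumptions 1 and 2, $S=0$ for all index models in all units of measurement if and only if $f$ is normal. If $f$ is not normal, then for all $(c_1^2,\dots,c_k^2)$ outside a hyperplane there is an index model with a strictly increasing link whose directional bias is of exact order $h^2$.*

### 5.2. Bandwidths with Standard Normal Regressors

Powell and Stoker tabulate bandwidths for a component of the average derivative, using a normal kernel and $\mathcal N(0,I)$ regressors. We now examine the direction in that design. Let

$$y=G(\beta^\top x)+\epsilon,\qquad|\beta|=1,\qquad E[\epsilon|x]=0,\qquad E[\epsilon^2|x]=\sigma^2>0, \tag{5.1}$$

where $G$ is nondecreasing and not constant, with bounded continuous first and second derivatives.

Put $t=h^2$, $\tau=(1+t)/(2+t)$ and $\omega=(1+t)/(3+t)$, and let $Z$ be standard normal. Then $\pi=\mathcal N(0,\tau I)$, and Example 2.2 gives

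$$d(h)=c_t\beta,\qquad c_t=E[G'(\sqrt\tau Z)]>0 .$$

Following Powell and Stoker, we measure the precision of a ratio by the mean squared error of its linearization. At bandwidth $h$, the linearization of $\hat d/|\hat d|-\beta$ is the U-statistic

$$\zeta_N(h)=-c_t^{-1}\Pi M^{-1}\binom N2^{-1}\sum_{i<j}\nabla K_h(x_i-x_j)\big[y_i-y_j-c_t\beta^\top(x_i-x_j)\big],$$

which has mean zero.

Under $E_h$, the law of $\tilde x$ given $x$ is normal with mean $x/(1+t)$ and covariance $tI/(1+t)$. Also $E_h[\Delta x\Delta x^\top]=2tI/(2+t)$. With $r_t(z)=G(z)-c_tz$, define

$$D_t(z)=r_t(z)-E\,r_t\Big(\frac z{1+t}+\sqrt{\frac t{1+t}}\,Z\Big).$$

Since $\Pi\tilde x$ and $\beta^\top\tilde x$ are conditionally independent, the projection of $\zeta_N(h)$ is the sample average of

$$\frac{u(x)}{\tau c_t\,E[u(x)]}\,\Pi x\,\big[\epsilon+D_t(\beta^\top x)\big].$$

Now $E[u^2]/(E[u])^2=(\omega/\tau^2)^{k/2}$, and $u^2f$ is proportional to the $\mathcal N(0,\omega I)$ density. The covariance matrix of this influence function is therefore $v(t)\Pi$, where

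$$v(t)=\left[\frac{(2+t)^2}{(1+t)(3+t)}\right]^{\frac k2+1}\frac{\sigma^2+E[D_t(\sqrt\omega Z)^2]}{c_t^2}. \tag{5.2}$$

By Hoeffding (1948), $N\,E|\zeta_N(h)|^2\ge(k-1)v(h^2)$ for all $N$ and $h$, with equality in the limit when $h$ is fixed.

It remains to compare $v(t)$ with its limit $v(0)$. Taylor's theorem gives $|D_t(z)|\le Ct(1+|z|)$ for small $t$, so the second term in the numerator is $O(t^2)$. Because $G'\ge0$, the quantity $\sqrt\tau\,c_t$ is nondecreasing in $t$, and so $c_0^2/c_t^2\le2\tau$. Hence

$$\frac{v(t)}{v(0)}\le\Big(1-\frac{k+2}6t\Big)\Big(1+\frac t2\Big)+O(t^2)=1-\frac{k-1}6\,t+O(t^2).$$

**Proposition 5.2.** *Let $k\ge2$, let the kernel and the design be standard normal, and let the model be as specified in (5.1). There is a fixed $h>0$ such that*

$$\lim_{N\to\infty}N\,E|\zeta_N(h)|^2<\liminf_{N\to\infty}N\,E|\zeta_N(h_N)|^2$$

*for every sequence $h_N\to0$. In particular, no sequence of bandwidths minimizing $E|\zeta_N(h)|^2$ has a subsequence tending to zero.*

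The gain grows geometrically with the number of regressors. By (5.2),

$$v(0)/v(1)=C\,(32/27)^{k/2+1},$$

where $C$ depends only on $G$ and $\sigma$, and equals one for a linear link. With ten regressors the second factor is about 2.8.

## 6. Conclusion

The directional smoothing bias of the density-weighted instrumental variables estimator arises from the interaction of the link with the design. A linear link removes it for every design. With the normal kernel, spherical and normal designs remove it for every link at every bandwidth, and no other design does.

This affects how evidence on the estimator should be read. A simulation with normal regressors and a normal kernel cannot reveal directional smoothing bias, however nonlinear the link. For the same reason, a normal reference rule cannot calibrate the bias constant for the direction, which depends on the departure from normality through (3.4).

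Two questions remain open. We do not know whether neutrality at two finite bandwidths forces a design to be spherical or normal; Proposition 4.4 shows only that one does not. Also, the exact characterization uses the normal kernel in an essential way, and for other kernels we have treated only the leading term.
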